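# Multi-Step Gradient Feature Learning: Two-Layer ReLU Networks Learn Decision Trees in Polynomial Time on Smoothed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for feature learning in two-layer networks usually require the label to depend on a few directions, which are often found in one gradient step. We give a guarantee with no structural assumption on the labels. The inputs follow a product distribution on $\{\pm1\}^d$ with randomly perturbed means. A two-layer ReLU network is trained by SGD on its output layer and sparse gradient steps on its hidden layer. It then competes with every polynomial of degree $D$ and coefficient norm $K$, at cost polynomial in $d$, $K$ and $2^D$. In particular, it learns decision trees in polynomial time and DNF formulas in almost polynomial time, whereas fixed features need dimension $d^{\Omega(\log d)}$ for both. We also show that $D$ hidden-layer steps suffice at an extra cost of $D^{O(D)}$, because the neurons then approximately sample the Fourier spectrum of the labels.

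## 1 Introduction

Neural networks owe much of their success to the features they learn, yet theory says little about which features training can find. In the kernel regime the features never change [2], and fitting an unknown degree-$D$ interaction among $d$ inputs takes about $d^D$ of them. Another line of work shows that gradients expose hidden structure [3, 4, 5]. Shi, Wei and Liang [1] unified many such results by showing that training competes with the best network built from directions present in the first gradient. They left open what is learned in later steps.

The question is pressing when the target has no small set of relevant directions. A decision tree with $d$ leaves can read almost every input and can contain interactions of degree $\log d$. Knowing which variables matter is then of little use, since the learner must find out which variables belong together. *Can gradient-based training of a two-layer network assemble such features in polynomial time, whatever the labels are?*

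We answer yes for smoothed product inputs and a sparse training algorithm. (1) We identify the features in later gradients. Once the output layer is fitted, the gradient of a neuron connected to a set $A$ of inputs lists the Fourier coefficients of the labels on the sets $A\cup\{j\}$. (2) We show that polynomially many neurons following these gradients reach every large Fourier coefficient of logarithmic degree. This gives an error guarantee relative to the best low-degree polynomial of bounded coefficient norm.

We then apply the framework to decision trees and DNF formulas. To our knowledge, the only earlier guarantees below $d^{O(\log d)}$ for training networks on these classes come from networks engineered to emulate another algorithm [9]. Finally, we discuss what the analysis implies about Fourier sampling and lottery tickets.

Our network is standard, but our training algorithm is not plain SGD. Appendix A states the limitations.

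## 2 Related Work

**Neural Networks Learning Analysis.** One-step analyses cover parities and low-dimensional polynomials [1, 3, 4, 5]. Multi-step analyses describe staircase and leap functions of a bounded number of coordinates [6, 7]. Cornacchia, Mikulincer and Mossel show that random input biases [10] or random-walk data [11] make low-dimensional targets easy. Closest to us, Abbe et al. [8] learn staircase polynomials on unbiased inputs with a deep, sparsely wired quadratic network trained by layerwise coordinate descent. Recent results for deep networks likewise assume a hierarchy in the target [12, 13]. We use one hidden ReLU layer and assume no hierarchy.

**Learning from the Fourier Spectrum.** Membership queries find large Fourier coefficients [14], and hence learn decision trees and DNF [15]. Under uniform inputs, statistical query algorithms need superpolynomial time for both classes [16]. Kalai, Samorodnitsky and Teng [17] learn both in polynomial time from smoothed product distributions by explicitly growing a list of monomials; see also [18]. Thus the learnability of these classes is known, and our contribution concerns network training. Lemma B.2 is a version of the structural fact behind [17].

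**Techniques We Borrow.** Pruning and regrowing connections, at random or by gradient size, comes from sparse training [19, 20]. Barak et al. [5] read the first gradient through the Fourier expansion of a threshold gate. Our backtracking argument follows the tree walk of Sinclair and Jerrum [21]. Lemma D.2 is a weighted form of Kane's argument on Gaussian circles [22].

## 3 Multi-Step Gradient Feature Learning Framework

**Problem Setup.** For $S\subseteq[d]$, write $x^S=\prod_{j\in S}x_j$.

**Assumption 3.1.** The input $x\in\{\pm1\}^d$ has independent coordinates with means $\mu_j\in[-\frac12,\frac12]$. The label $y$ lies in $[-1,1]$.

Let $g(x)=\mathbb E[y\mid x]$, identified with its multilinear extension. Put $v_j=\sqrt{1-\mu_j^2}\in[\sqrt3/2,1]$. The functions $\chi_S=\prod_{j\in S}(x_j-\mu_j)/v_j$ form an orthonormal basis, and
$$\hat g(S):=\mathbb E[g\chi_S]=v^S\,\partial_Sg(\mu),\qquad \sum_S\hat g(S)^2\le1 .$$
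Norms of functions are $L^2$ norms under the input distribution. The loss is
$$\mathcal L(f)=\mathbb E(f(x)-y)^2=\|f-g\|^2+\mathcal L(g).$$

With $\sigma(z)=\max(z,0)$, the network is
$$f_{a,W}(x)=\sum_{i=1}^m a_i\,\sigma\big(\langle w_i,x\rangle+\tfrac12\big).$$
The *fan-in* of neuron $i$ is the size of the support of $w_i$. Training keeps $w_i\in\{-1,0,1\}^d$ and uses two subroutines.

- **Fit$(k)$** trains the output weights of the neurons with fan-in at most $k$ and sets the others to zero. It runs $T_0$ steps of projected SGD on $\{\|a\|_2\le B\}$ from $a=0$, on fresh examples, and returns the average iterate.
- **Rewire** injects noise. Each neuron, independently with probability $\rho$, picks a uniform $l\in[d]$ and redraws its weights on $\operatorname{supp}(w_i)\cup\{l\}$ independently and uniformly from $\{-1,0,1\}$.

> **Algorithm 1: Network Training via Sparse Gradient Steps**
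>
> Initialize $W=0$. For $t=1,\dots,T$:
>
> 1. Rewire.
> 2. For $k=0,\dots,D-1$, let $f_k=\text{Fit}(k)$. For each neuron $i$ of fan-in $k$, compute on $n$ fresh examples
> $$G^{(i)}=\frac1n\sum_{(x,y)}\big(y-f_k(x)\big)\,x\,\mathbb I\big[\langle w_i,x\rangle+\tfrac12>0\big].$$
> 3. Every neuron applies the step rule.
>
> Rewire once more and return Fit$(D)$.

The gradient of the empirical loss of $f_k$ in $w_i$ is $-2a_iG^{(i)}$. So $G^{(i)}$ is the simplified gradient of [1], with the residual in place of the label. To *connect* $j$ means to take the sign-gradient step $w_{ij}=\operatorname{sign}(a_iG^{(i)}_j)$, where $\operatorname{sign}(0)=1$. We study two step rules.

- **Threshold rule.** With probability $\frac12$ the neuron does nothing. Otherwise it draws a uniform $j\in[d]$. If $w_{ij}\ne0$, it deletes its newest connection, with ties broken by index. If $w_{ij}=0$, its fan-in is below $D$, and $|G_j^{(i)}|\ge\lambda$, it connects $j$. The threshold $\lambda$ is drawn once, uniformly from $[\lambda_0,2\lambda_0]$.
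- **Sampling rule.** A neuron of fan-in below $D$ connects one unconnected $j$, drawn with probability proportional to $(G_j^{(i)})^2$. It does nothing if all these entries vanish.

The *cost* of a run is the maximum of its width, sample size and number of arithmetic operations. In every theorem, the hyper-parameters depend only on the quantities in the cost bound.

### 3.1 Warm Up: The First Two Steps

At $W=0$ all neurons are constant. The fit $f_0$ learns the mean label, and the $j$-th gradient entry is about $v_j\hat g(\{j\})$. Once a neuron connects $j$, its gate is $(1\pm x_j)/2$. Its $l$-th gradient entry then mixes the coefficients of the residual on $\emptyset$, $\{j\}$, $\{l\}$ and $\{j,l\}$. Only the last is new.

Continuing for $\log d$ steps raises two difficulties. First, the lower-order terms can hide the new one. We will see that Rewire and Fit cancel them. Second, a neuron may have polynomially many good continuations at each step, so a given set could receive only a $d^{-\Omega(\log d)}$ fraction of the neurons. The two step rules avoid this dilution in different ways.

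### 3.2 Core Concepts

**Definition 3.2 (Multi-Step Gradient Features).** An ordering of a set $S$ is *$\tau$-visible* if every nonempty prefix $A$ has $|\hat g(A)|\ge\tau$. The family $\mathcal S_{p,\tau}$ consists of $\emptyset$ and all $S$ with $|S|\le D$ for which at least a fraction $p$ of the orderings are $\tau$-visible.

**Definition 3.3 (Covered Sets).** A set $A$ is *covered* if, for every $l\in[d]$, every vector in $\{-1,0,1\}^d$ supported inside $A\cup\{l\}$ is the weight vector of some neuron.

**Definition 3.4 (Optimal Approximation).** For $K\ge1$,
$$\mathrm{OPT}_{D,K}=\min\Big\{\mathcal L(h):\ h=\sum_{|S|\le D}h_Sx^S,\ \ \sum_S|h_S|\le K\Big\}.$$
This is the loss of $\ell_1$-constrained regression on all monomials of degree at most $D$.

### 3.3 Provable Guarantee via Multi-Step Gradient Feature Learning

Throughout, $D\ge1$ and $\epsilon,\delta,p,\tau\in(0,1]$. The first guarantee holds for every distribution satisfying Assumption 3.1.

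**Theorem 3.5 (General Guarantee).** With the threshold rule and cost $\operatorname{poly}(d,2^D,\frac1p,\frac1\tau,\frac1\epsilon,\frac1\delta)$, Algorithm 1 returns, with probability at least $1-\delta$, a network $f$ with
$$\|f-g\|^2\le\sum_{S\notin\mathcal S_{p,\tau}}\hat g(S)^2+\epsilon .$$

For example, every term of a degree-$D$ staircase polynomial [8] with coefficients of size at least $\tau$ lies in $\mathcal S_{1/D!,\tau}$. With random means, no such structure has to be assumed.

> **Theorem 3.6 (Main Result).** Fix any conditional law of $y\in[-1,1]$ given $x$. Then draw the means $\mu_j\in[-\frac12,\frac12]$ independently, each with density at most $1/c$. With the threshold rule and cost
> $$\operatorname{poly}\big(d,\ K,\ (2/c)^D,\ 1/\epsilon,\ 1/\delta\big),$$
> Algorithm 1 returns a network $f$ with
> $$\mathcal L(f)\le\mathrm{OPT}_{D,K}+\epsilon,$$
> with probability at least $1-\delta$ over $\mu$ and the training.

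For constant $c$, the cost stays polynomial up to degree $D=O(\log d)$, where there are $d^{\Theta(\log d)}$ monomials. The labels may be noisy and may depend on all inputs.

Theorem 3.6 uses polynomially many hidden-layer steps. At a somewhat larger width, $D$ steps are enough.

> **Theorem 3.7 (Few Steps).** Fix any conditional law of $y\in[-1,1]$ given $x$, and any $\bar\mu\in[-\frac14,\frac14]^d$. Draw $\mu\sim\mathcal N(\bar\mu,c^2I)$, where $0<c\le 1/(8\sqrt{2\ln(32d/\delta)})$. With the sampling rule, $T=D$, and cost
> $$\operatorname{poly}(d,K)\cdot\big(D/(c\epsilon\delta)\big)^{O(D)},$$
> with probability at least $1-\delta$ Assumption 3.1 holds and Algorithm 1 returns $f$ with $\mathcal L(f)\le\mathrm{OPT}_{D,K}+\epsilon$.

**Proof Sketch.** Call a run *$\eta$-accurate* if every Fit has loss within $\eta^2$ of the minimum over its feasible set, and every entry of every $G^{(i)}$ is within $\eta$ of its expectation over the batch. Rewire covers any set occupied by enough neurons, and covered sets supply exact representations.

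**Lemma 3.8 (Existence of Good Networks).** Let $A$ be covered, and let $U\subseteq A\cup\{l\}$ with $|U|\le D$. Then $\chi_U=f_{a,W}$ for some $a$ with $\|a\|_2\le2^{D+1}$ that uses only neurons supported inside $U$.

If $|A|=k$, the fit $f_k$ therefore removes every lower-order term that a neuron on $A$ can see. It cannot alter the term on $A\cup\{l\}$, because its degree is at most $k$.

**Lemma 3.9 (Feature Emergence).** Consider an $\eta$-accurate run with $\eta\le\frac13$ and $B=2^{D+1}/\eta$. Suppose that in step 2 neuron $i$ has a covered support $A$, with $|A|<D$. Then for all $l\notin A$,
$$\Big|\,|G^{(i)}_l|-\kappa_A\,v_l\,|\hat g(A\cup\{l\})|\,\Big|\le e_0:=19\cdot2^D\eta,$$
where $\kappa_A\in[4^{-D},1]$ depends only on $A$ and $\mu$.

Under the threshold rule, each neuron thus performs a reversible walk on orderings of sets with non-negligible coefficients. Parseval's identity bounds the number of these sets, so the walk mixes quickly and gives each member of $\mathcal S_{p,\tau}$ inverse-polynomial mass. Random means put every large coefficient of degree at most $D$ in such a family.

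Under the sampling rule, a neuron moves from $A$ to $A\cup\{j\}$ with probability about $\hat g(A\cup\{j\})^2/N(A)^2$, where
$$N(A)^2=\sum_{l\notin A}\hat g(A\cup\{l\})^2.$$
Along a chain $\emptyset=A_0\subset\dots\subset A_k=S$, these probabilities telescope:
$$\prod_{t=1}^k\frac{\hat g(A_t)^2}{N(A_{t-1})^2}=\frac{\hat g(S)^2}{N(\emptyset)^2}\prod_{t=1}^{k-1}\frac{\hat g(A_t)^2}{N(A_t)^2}.\tag{1}$$
Each factor in the last product compares a polynomial with its own gradient at a random point. Such a ratio is rarely small, even when a neuron has many continuations. The complete proofs are in Appendix B.

## 4 Applications in Special Cases

In this section the means are drawn as in Theorem 3.6, with constant $c$. To apply the framework it suffices to bound $\mathrm{OPT}_{D,K}$. The proofs are in Appendix C.

### 4.1 Decision Trees

**Theorem 4.1 (Decision Trees: Main Result).** For any conditional law of the labels, Algorithm 1 with cost $\operatorname{poly}(d,s,1/\epsilon,1/\delta)$ returns, with probability at least $1-\delta$, a network $f$ such that
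$$\mathcal L(f)\le\mathcal L(h)+\epsilon$$
for every decision tree $h$ with at most $s$ leaves and values in $[-1,1]$. In particular, if $y=h(x)\in\{\pm1\}$, then $\Pr[\operatorname{sign}f(x)\ne y]\le\epsilon$.

The depth of the tree is unrestricted, and all $O(\log d)$-juntas are included.

#### 4.1.1 Decision Trees: Beyond the Kernel Regime

Let $k=\lfloor\log_2d\rfloor$ and $b=\lfloor d/k\rfloor\ge12$. Take $k$ disjoint blocks of $b$ variables, and let $S$ contain one uniform variable from each block. The parity $x^S$ is a decision tree with at most $d$ leaves, and a DNF with at most $d$ terms.

**Proposition 4.2.** For every $\mu\in[-\frac12,\frac12]^d$ and every linear space $\mathcal H$ of functions, which may depend on $\mu$,
$$\mathbb E_S\min_{h\in\mathcal H}\|h-x^S\|^2\ge1-e^{-k/18}-b^{-k/2}\dim\mathcal H .$$

So fixed features need dimension $d^{\Omega(\log d)}$ to reach loss $\frac12$, even on smoothed inputs.

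### 4.2 DNF Formulas

**Theorem 4.3 (DNF: Main Result).** Let $y\in\{\pm1\}$ be computed by a DNF with $s$ terms. There is $D=O(\log(2s/\epsilon)\log(2/\epsilon))$ such that Algorithm 1 with cost $\operatorname{poly}(d,1/\epsilon,1/\delta)\,D^{O(D)}$ achieves $\Pr[\operatorname{sign}f(x)\ne y]\le\epsilon$ with probability at least $1-\delta$.

For constant $\epsilon$ and $\delta$, the cost is $\operatorname{poly}(d)\,s^{O(\log\log s)}$. This is the bound of Mansour's membership-query algorithm [15].

## 5 Further Implications and Conclusion

**Neurons as Fourier Samples.** The proof of Theorem 3.7 also describes the learned representation. Among sets of size at most $D$ with $|\hat g(S)|\ge\tau$, discard a family of Fourier mass at most $\epsilon$. For each remaining $S$, after $|S|$ rounds at least a fraction $\hat g(S)^2(18\Lambda^2)^{-D}$ of the neurons is connected to exactly $S$. Here $\Lambda$ is given by Lemma B.3 and has no explicit dependence on $d$.

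**Lottery Tickets.** In Theorem 3.6, the comparison network needs only the neurons supported inside sets with $|\hat g(S)|\ge\epsilon/(2^{D+3}K)$, one for each weight vector. These form a subnetwork with $\operatorname{poly}(2^D,K,1/\epsilon)$ connections, independently of $d$. Training its output layer in isolation attains the same loss bound.

**Conclusion.** Later gradients carry a precise kind of information: they tell each neuron which one-variable extensions of its support correlate with the labels. On smoothed product inputs, this lets a two-layer ReLU network learn decision trees in polynomial time. It remains open whether dense gradient descent can do the same, and whether the analysis extends to dependent inputs.

## References

[1] Z. Shi, J. Wei, Y. Liang. Provable guarantees for neural networks via gradient feature learning. NeurIPS 2023.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

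[3] A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS 2020.

[4] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.

[5] B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS 2022.

[6] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022.

[7] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.

[8] E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, D. Nagaraj. The staircase property: how hierarchical structure can guide deep learning. NeurIPS 2021.

[9] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS 2020.

[10] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT 2025.

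[11] E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.

[12] Y. Ren, Z. Wang, J. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.

[13] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

[14] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.

[15] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. JCSS, 1995.

[16] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[17] A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS 2009.

[18] V. Feldman. Learning DNF expressions from Fourier spectrum. COLT 2012.

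[19] D. Mocanu et al. Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science. Nature Communications, 2018.

[20] U. Evci, T. Gale, J. Menick, P. Castro, E. Elsen. Rigging the lottery: making all tickets winners. ICML 2020.

[21] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Information and Computation, 1989.

[22] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Computational Complexity, 2011.

[23] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*, Chapter 14. Cambridge, 2014.

[24] R. O'Donnell. *Analysis of Boolean Functions*, Section 4.4. Cambridge, 2014.

# Appendix

## A Limitations

Algorithm 1 differs from plain SGD. It changes one hidden weight per neuron per step, refits the output layer for each fan-in, and injects rewiring noise. The inputs must be independent bits, and the loss is the squared loss. We have not optimized the polynomials. For DNF our bound is not polynomial, and the specialized algorithms of [17, 18] are faster.

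## B Multi-Step Gradient Feature Learning Framework

### B.1 Feature Learning

**Accurate runs.** Consider a convex objective on a ball of radius $B$, with stochastic gradients of norm at most $L$. Projected SGD with step size $B/(L\sqrt{T_0})$ has expected suboptimality at most $BL/\sqrt{T_0}$ at its average iterate [23]. Each of our features is at most $d+1$, so $L$ and $\sup_x|f_k(x)|$ are polynomial in $B,m,d$. Apply Markov's inequality to the fits and Hoeffding's inequality to the batches. For some
$$T_0,\ n=\operatorname{poly}(B,m,d,D,T,1/\eta,1/\delta),$$
the run is then $\eta$-accurate with probability at least $1-\delta/10$. We always choose $T_0$ and $n$ last, in this way, and we set $B=2^{D+1}/\eta$.

**Lemma B.1 (Covering).** Suppose at least $M$ neurons have a support that contains $A$ and has size at most $D$. After Rewire, $A$ is covered except with probability
$$d\,3^{D+1}\exp\big(-M\rho/(d\,3^{D+1})\big).$$

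*Proof.* At most $d\,3^{D+1}$ vectors are required. Each of the $M$ neurons independently becomes a given one with probability at least $\rho\,d^{-1}3^{-(D+1)}$. ∎

**Proof of Lemma 3.8.** For $V\subseteq U$, the substitution $z_j\mapsto z_jx_j$ gives
$$\sum_{z\in\{\pm1\}^V}z^V\sigma\big(\langle z,x_V\rangle+\tfrac12\big)=\Delta_{|V|}\,x^V,$$
where $|\Delta_{|V|}|\ge\frac12$ by Lemma D.1. Also
$$\chi_U=(v^U)^{-1}\sum_{V\subseteq U}(-\mu)^{U\setminus V}x^V.$$
Together these express $\chi_U$ through $3^{|U|}$ distinct neurons, all present, with weights of size at most $2(2/\sqrt3)^{|U|}$. Hence $\|a\|_2\le2^{|U|+1}$. ∎

**Proof of Lemma 3.9.** Let $k=|A|$ and $R=g-f_k$. Comparison with the zero network gives $\|R\|\le2$, so $\|f_k\|\le3$.

Let $U\subseteq A\cup\{l\}$ with $|U|\le k$. By Lemma 3.8 and the choice of $B$, both networks $(1-\eta^2)f_k\pm\eta\chi_U$ are feasible for Fit$(k)$. Therefore
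$$\|R\|^2-\eta^2\le\|R+\eta^2f_k\mp\eta\chi_U\|^2\le\|R\|^2+12\eta^2\mp2\eta\hat R(U)+4\eta^2 ,$$
which gives $|\hat R(U)|\le9\eta$. Since $f_k$ has degree at most $k$, we also have $\hat R(A\cup\{l\})=\hat g(A\cup\{l\})$.

The gate $\gamma=\mathbb I[\langle w_i,x\rangle+\frac12>0]$ depends only on $x_A$, and $x_l=\mu_l+v_l\chi_{\{l\}}$. So the expectation of $G_l^{(i)}$ over the batch is
$$\mathbb E[R\,x_l\gamma]=\sum_{V\subseteq A}\hat\gamma(V)\Big(\mu_l\hat R(V)+v_l\hat R(V\cup\{l\})\Big).$$
Since $|\hat\gamma(V)|\le1$, this is within $18\cdot2^D\eta$ of $\hat\gamma(A)v_l\hat g(A\cup\{l\})$. The batch adds an error of at most $\eta$.

Finally, the coefficient of $x^A$ in $\gamma$ is $\pm2^{-k}\Delta'_k$, with $\Delta_k'$ as in Lemma D.1. Thus $\kappa_A:=|\hat\gamma(A)|=v^A2^{-k}|\Delta_k'|$ lies in $[4^{-D},1]$ and does not depend on the signs in $w_i$. ∎

**The final fit.** Let $\mathcal S$ consist of $\emptyset$ and some sets of size at most $D$ with $|\hat g(S)|\ge\tau$. Suppose they are all covered at the end of an $\eta$-accurate run, with $\eta\le\tau/2$. Then $\sum_{S\in\mathcal S}|\hat g(S)|\le1+1/\tau\le1/\eta$. By Lemma 3.8, $\sum_{S\in\mathcal S}\hat g(S)\chi_S$ is feasible for Fit$(D)$, so
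$$\|f-g\|^2\le\sum_{S\notin\mathcal S}\hat g(S)^2+\eta^2.\tag{2}$$

### B.2 Proof of Theorem 3.5

Choose, in this order,
$$\lambda_0=\frac{\tau}{4^{D+1}},\qquad Q=1+\lambda_0^{-2},\qquad T=\Big\lceil2dDQ\ln\frac{2Q^2}p\Big\rceil,\qquad\rho=\frac{\delta p}{80QT},$$
$$M=\Big\lceil\frac{d\,3^{D+1}}\rho\ln\frac{10\,d\,3^{D+1}Q(T+1)}\delta\Big\rceil,\qquad m=\Big\lceil\frac{8TQ^2M}p\Big\rceil,\qquad\eta=\frac{\epsilon\delta\lambda_0}{380\cdot2^DQd}.$$
The resulting cost is polynomial in the stated quantities. Let $\mathcal A$ consist of $\emptyset$ and the sets of size at most $D$ with $|\hat g(A)|\ge\lambda_0$. By Parseval's identity, $|\mathcal A|\le Q$.

**Step 1: an ideal walk.** For $|A|<D$ and $j\notin A$, put $\Gamma(A,j)=\kappa_Av_j|\hat g(A\cup\{j\})|$. Call $(A,j)$ *open* if $\Gamma(A,j)\ge\lambda$. An open pair has $A\cup\{j\}\in\mathcal A$. Every pair with $|\hat g(A\cup\{j\})|\ge\tau$ is open.

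Let $\mathcal T$ be the tree of sequences $(j_1,\dots,j_k)$ that can be built from the empty sequence through open pairs. From a node of length $k$, the ideal walk moves to each child with probability $1/(2d)$ and to the parent with probability $k/(2d)$. Otherwise it stays. The walk is lazy, and it is reversible for
$$\pi(u)=\frac1{Z\,|u|!}.$$
Each set in $\mathcal A$ contributes at most $1$ to the normalizer $Z$, so $Z\le Q$. For each $S\in\mathcal S_{p,\tau}$, the orderings of $S$ have total mass at least $p/Q$.

**Step 2: mixing.** Let $u$ have length $k$, and let $\mathcal T_u$ be its subtree. A set of size $k'$ appears at most $(k'-k)!$ times in $\mathcal T_u$, and $(k'-k)!/k'!\le1/k!$. Hence $\pi(\mathcal T_u)\le Q\pi(u)$.

Write $u^-$ for the parent of $u$. For any function $\phi$, Cauchy–Schwarz along paths to the root gives
$$\operatorname{Var}_\pi\phi\le D\sum_{u\ne\text{root}}\pi(\mathcal T_u)\big(\phi(u)-\phi(u^-)\big)^2\le2dDQ\sum_{u\ne\text{root}}\pi(u)\frac{|u|}{2d}\big(\phi(u)-\phi(u^-)\big)^2 .$$
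The last sum is the Dirichlet form, so the spectral gap is at least $1/(2dDQ)$. The root has mass at least $1/Q$. After $T$ steps from the root, the total variation distance to $\pi$ is therefore at most
$$\tfrac12\sqrt Q\,e^{-T/(2dDQ)}\le p/(4Q).$$

Give each neuron an ideal walker driven by that neuron's own coin and index draws. Given $\lambda$, these walkers are independent. By Chernoff's bound, except with probability $\delta/10$, at least $pm/(2Q)$ of them end on each $S\in\mathcal S_{p,\tau}$.

**Step 3: the neurons follow their walkers.** Call $A\in\mathcal A$ *crowded* at a call of Rewire if at least $M$ neurons have support $A$ just before the call. Each of the following events fails with probability at most $\delta/10$.

- The run is $\eta$-accurate.
- Every crowded set is covered after the call, at all $T+1$ calls. This follows from Lemma B.1.
- No $\Gamma(A,j)$ with $A\in\mathcal A$ is within $e_0$ of $\lambda$. The failure probability is at most $2e_0Qd/\lambda_0$.
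- At most $pm/(8Q)$ neurons are rewired during the $T$ rounds. This follows from Markov's inequality.

Assume all four. Call a neuron *lost* once it is rewired or starts a round on a set that is not crowded. By Lemma 3.9 and induction on the round, a neuron that is not lost passes the threshold test exactly at open pairs. So it agrees with its walker.

In each round, fewer than $QM$ neurons are newly lost on uncrowded sets. The total number lost is at most
$$pm/(8Q)+TQM\le pm/(4Q).$$
Thus each $S\in\mathcal S_{p,\tau}$ is the support of at least $pm/(4Q)\ge M$ neurons after round $T$. The last Rewire covers it, and (2) proves the theorem. ∎

### B.3 Proof of Theorem 3.6

**Lemma B.2 (Large Coefficients Have Large Subsets; cf. [17]).** Draw $\mu$ as in Theorem 3.6. With probability at least $1-\delta$, whenever $|S|\le D$ and $|\hat g(S)|\ge\tau$, every $U\subseteq S$ satisfies
$$|\hat g(U)|\ge\delta^2\tau^5(c/128)^D.$$

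*Proof.* Let $F_U=\partial_Ug(\mu)$. It does not depend on the means indexed by $U$. For $j\notin U$ it is affine in $\mu_j$, with slope $F_{U\cup\{j\}}$. The density bound gives $\mathbb E|\mu_j-z|^{-1/2}\le\sqrt{8/c}$ for every real $z$. Hence
$$\mathbb E_{\mu_j}|F_U|^{-1/2}\le\sqrt{8/c}\;|F_{U\cup\{j\}}|^{-1/2}.$$

Condition on the means outside $S$, which fixes $F_S$, and apply this inequality to each element of $S\setminus U$ in turn. If $|F_S|\ge\tau$, Markov's inequality gives
$$\Pr\big[|F_U|<\xi\tau\big]\le\sqrt\xi\,(8/c)^{D/2}.$$
For every $\mu$, at most $(4/3)^D\tau^{-2}$ sets of size at most $D$ have $|F_S|\ge\tau$. So the expected number of pairs $U\subseteq S$ with $|F_S|\ge\tau$ and $|F_U|<\xi\tau$ is at most $(64/c)^{D/2}\tau^{-2}\sqrt\xi$.

Take $\xi=\delta^2\tau^4(c/64)^D$. The lemma follows from $2^{-D}|F_U|\le|\hat g(U)|\le|F_U|$. ∎

Now set $\tau=\epsilon/(2^{D+3}K)$, and call $S$ *heavy* if $|S|\le D$ and $|\hat g(S)|\ge\tau$. Let $h$ be as in Definition 3.4. Expanding $x_j=\mu_j+v_j\chi_{\{j\}}$ shows that $\sum_S|\hat h(S)|\le2^DK$. Since $\hat g^2\le(\hat g-\hat h)^2+2|\hat g||\hat h|$,
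$$\sum_{S\text{ not heavy}}\hat g(S)^2\le\|g-h\|^2+2^{D+1}K\tau=\|g-h\|^2+\epsilon/4.\tag{3}$$

By Lemma B.2 with $\delta/2$, all heavy sets lie in $\mathcal S_{1,\tau'}$, where $\tau'=(\delta/2)^2\tau^5(c/128)^D$. Apply Theorem 3.5 with parameters $(1,\tau',\epsilon/2,\delta/2)$, use (3), and add $\mathcal L(g)$ to both sides. ∎

### B.4 Proof of Theorem 3.7

Keep $\tau$ and the notion of a heavy set from (3). List the elements of $S$ in increasing order. Call $S$ *$\Lambda$-regular* if $N(A)\le\Lambda|\hat g(A)|$ for every nonempty proper prefix $A$.

**Lemma B.3 (Most of the Spectrum Is Regular).** Draw $\mu$ as in Theorem 3.7, and let $\ell=\ln(2D/(c\epsilon\delta\tau))$. There is $\Lambda=(D\ell/(c\epsilon\delta))^{O(1)}$ such that, with probability at least $1-\delta/2$, Assumption 3.1 holds and
$$\sum_{S\text{ heavy, not }\Lambda\text{-regular}}\hat g(S)^2\le\epsilon/4 .$$

*Proof.* **Splitting the perturbation.** Put $c_0=c/(2D)\le1/(16D)$. Write $\mu=\nu+c_0Z$, where $\nu\sim\mathcal N(\bar\mu,(c^2-c_0^2)I)$ and $Z\sim\mathcal N(0,I)$ are independent. By Gaussian tail bounds, except with probability $\delta/8$ we have $\|\nu\|_\infty\le\frac38$, and the event $\mathcal E=\{\|c_0Z\|_\infty\le1/(16D)\}$ holds.

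Condition on such a $\nu$, and let $\bar v_j=\sqrt{1-\nu_j^2}$. On $\mathcal E$, Assumption 3.1 holds and $(v^S)^2\le2(\bar v^S)^2$ for $|S|\le D$. Parseval's identity at $\nu$ reads
$$\sum_V\big(\bar v^V\partial_Vg(\nu)\big)^2\le1.\tag{4}$$

**Truncation.** Let $r=\lceil C_0D\ell\rceil\ge2D$, for a large absolute constant $C_0$. Let $\tilde g$ be the degree-$r$ Taylor polynomial of $g$ at $\nu$. The monomials in $Z$ are orthonormal, so (4) gives
$$\mathbb E\sum_{|U|\le D}\big(\partial_U(g-\tilde g)(\mu)\big)^2\le\max_{k>r}\ (4/3)^k\,2^k\,c_0^{2(k-D)}\le4^{-r}.$$
Put $q(U)=v^U\partial_U\tilde g(\mu)$. Outside a further event of probability $\delta/8$,
$$\sum_{|U|\le D}\big(q(U)-\hat g(U)\big)^2\le\zeta^2,\qquad\zeta:=2^{-r}\sqrt{8/\delta}.\tag{5}$$

**Regularity of $q$.** Let $P_U(Z)=\partial_U\tilde g(\nu+c_0Z)$, a polynomial of degree at most $r$. A given set $V$ has at most $\binom{D+i}i$ subsets $S$ with $|S|\le D$ and $|V\setminus S|=i$. So (4) gives
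$$\sum_{|S|\le D}(\bar v^S)^2\,\mathbb EP_S^2\le\sum_{i\ge0}\binom{D+i}i\Big(\frac{4c_0^2}3\Big)^i=\Big(1-\frac{4c_0^2}3\Big)^{-(D+1)}\le2 .$$

Define regularity for $q$ in the same way as for $\hat g$. The derivative of $P_A$ in $Z_l$ is $c_0P_{A\cup\{l\}}$ for $l\notin A$. So if $S$ is not $\Lambda_0$-regular for $q$, one of its prefixes $A$ satisfies $\|\nabla P_A\|_2>c_0\Lambda_0|P_A|$. Apply Lemma D.2 to each prefix, with weight $P_S^2$, and sum over $S$:
$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{|S|\le D}q(S)^2\,\mathbb I[S\text{ is not }\Lambda_0\text{-regular for }q]\Big]\le\frac{320Dr^3}{c_0\Lambda_0}.$$
Take $\Lambda_0=20480Dr^3/(c_0\epsilon\delta)$. Outside an event of probability $\delta/4$, the inner sum is at most $\epsilon/16$.

**Transfer to $\hat g$.** Since $\ln\Lambda_0=O(\ell+\ln C_0)$, a large enough $C_0$ ensures $\zeta\le\tau\Lambda_0^{-D}/4$. Let $S$ be heavy. By (5), $|q(S)|\ge|\hat g(S)|/2\ge\tau/2$.

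Suppose $S$ is $\Lambda_0$-regular for $q$. Going down its prefixes shows $|q(A)|\ge\tau\Lambda_0^{-D}/2\ge2\zeta$ for each nonempty proper prefix $A$. By (5),
$$N(A)\le\Lambda_0|q(A)|+\zeta\le3\Lambda_0|\hat g(A)| .$$
So $S$ is $\Lambda$-regular for $\Lambda=3\Lambda_0$. The other heavy sets have total mass at most $4\cdot\epsilon/16$. ∎

We now prove the theorem. Fix $\mu$ as in Lemma B.3, and put $\tau'=\tau\Lambda^{-D}$. Set $\rho=\frac12$. Choose $\eta\le\tau/2$ so that $e_0\sqrt d\le4^{-D}\tau'/10$. For a large absolute constant $C$, let
$$M=\Big\lceil C\,d\,3^D\ln\frac{d\,3^D}{\tau\delta}\Big\rceil,\qquad m=\Big\lceil\frac{M(18\Lambda^2)^D}{\tau^2}\Big\rceil .$$

Let $S$ be heavy and $\Lambda$-regular, with prefixes $A_0\subset\dots\subset A_k=S$. Regularity gives $|\hat g(A_t)|\ge\tau'$ for $t\ge1$. Put
$$p_t=\hat g(A_t)^2/N(A_{t-1})^2\le1.$$
By (1) and $N(\emptyset)\le1$, we have $p_1\cdots p_k\ge\hat g(S)^2\Lambda^{-2D}$.

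Suppose at least $M$ neurons have support $A_{t-1}$ at the start of round $t$. Except with small probability, Rewire covers $A_{t-1}$ and leaves at least a third of these neurons untouched. Let $j$ be the new element of $A_t$. For each untouched neuron, Lemma 3.9 gives, with $\kappa=\kappa_{A_{t-1}}$,
$$|G_j^{(i)}|\ge0.76\,\kappa\,|\hat g(A_t)|,\qquad\Big(\sum_{l\notin A_{t-1}}(G^{(i)}_l)^2\Big)^{1/2}\le1.1\,\kappa\,N(A_{t-1}).$$
So each of them independently connects $j$ with probability at least $p_t/3$. By Chernoff's bound, a fraction at least $p_t/18$ of the neurons that started on $A_{t-1}$ arrives at $A_t$.

By induction, a fraction at least $\hat g(S)^2\,18^{-k}\Lambda^{-2D}$ of all neurons has support $S$ after round $k$. In each later round, at least a third of them avoid Rewire, and those keep $S$ in their support with fan-in at most $D$. All these counts stay at least $M$, so the last Rewire covers $S$. The same argument covers $\emptyset$. The choice of $M$ allows a union bound, with total failure probability at most $\delta/4$, over all rounds and the at most $1+\tau^{-2}$ sets.

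Now (2), (3) and Lemma B.3 give $\mathcal L(f)\le\mathrm{OPT}_{D,K}+\epsilon$. Finally, $\ell^D\le D^De^\ell$ implies
$$\Lambda^D\le\operatorname{poly}(K)\,\big(D/(c\epsilon\delta)\big)^{O(D)},$$
which bounds the cost. ∎

## C Applications in Special Cases

For labels in $\{\pm1\}$, we use $\Pr[\operatorname{sign}f(x)\ne y]\le\mathcal L(f)$.

**Proof of Theorem 4.1.** We may assume that no path of $h$ repeats a variable. Cut the tree at depth $D$, and give the new leaves the value $0$. Each node at depth $D$ is reached with probability at most $(3/4)^D$, so the loss changes by at most $4s(3/4)^D$. This is at most $\epsilon/2$ for some $D=O(\log(2s/\epsilon))$.

The indicator of a leaf is a product of at most $D$ factors $(1\pm x_j)/2$, so it has coefficient norm $1$. Thus $\mathrm{OPT}_{D,s}\le\mathcal L(h)+\epsilon/2$. Apply Theorem 3.6 with $\epsilon/2$. ∎

**Proof of Proposition 4.2.** The mean squared norm of the projection of $x^S$ onto $\mathcal H$ is at most the sum of the $\dim\mathcal H$ largest eigenvalues of $\mathbb E_S[x^S\otimes x^S]$. This operator is a tensor product over the blocks.

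The nonzero eigenvalues of one factor are those of $(\operatorname{diag}(v_j^2)+\mu\mu^\top)/b$, restricted to its block. They sum to $1$. The largest is at most $\frac14+\frac1b\le\frac13$, and the others are at most $1/b$.

Products that use a non-leading eigenvalue in fewer than $k/2$ blocks have total mass at most $e^{-k/18}$, by Hoeffding's inequality. Every other product is at most $b^{-k/2}$. ∎

**Proof of Theorem 4.3.** We adapt the argument of [15] to biased inputs. Delete all terms wider than $w=O(\log(2s/\epsilon))$. The resulting DNF $h$ satisfies
$$\|h-y\|^2\le4s(3/4)^w\le\epsilon/8.$$

Håstad's switching lemma [24] states the following. Leave each variable of a width-$w$ DNF free with probability $\alpha$, and otherwise fix it to a uniform bit. The restricted function has decision-tree depth at least $t$ with probability at most $(5\alpha w)^t$.

Take $\alpha=1/(40w)$, but fix the non-free variables according to their means $\mu_j$. This restriction can be generated in two stages:

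1. Fix $x_j=\operatorname{sign}\mu_j$ with probability $(1-\alpha)|\mu_j|$.
2. Leave each remaining variable free with a suitable probability at most $2\alpha$, and otherwise fix it uniformly.

Fixing more variables cannot increase depth. So the restricted function $h'$ has depth at least $t$ with probability at most $(10\alpha w)^t=4^{-t}$.

Let $J$ be the set of free variables. Orthogonality gives
$$\sum_U\hat h(U)^2\Pr\big[|U\cap J|\ge t\big]=\mathbb E\sum_{|S|\ge t}\hat{h'}(S)^2\le4^{-t}.$$
The probability on the left is at least $\frac12$ when $|U|\ge t/\alpha$. Hence the Fourier mass of $h$ above degree $D=40wt$ is at most $2\cdot4^{-t}$. This is at most $\epsilon/8$ for some $t=O(\log(2/\epsilon))$.

A tree of depth $u$ has at most $4^u$ nonzero Fourier coefficients, so their absolute values sum to at most $2^u$. Since $\mathbb E\,\hat{h'}(S)=\alpha^{|S|}\hat h(S)$,
$$\sum_S\alpha^{|S|}|\hat h(S)|\le\sum_{u\ge0}2^u4^{-u}=2 .$$
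Each $\chi_S$ has coefficient norm at most $2^{|S|}$ in the monomial basis. The degree-$D$ truncation of $h$ therefore shows that $\mathrm{OPT}_{D,K}\le\epsilon/2$ for $K=2(80w)^D=D^{O(D)}$. Apply Theorem 3.6 with $\epsilon/2$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** For $k\ge0$, let
$$\Delta_k=\sum_{z\in\{\pm1\}^k}z^{[k]}\,\sigma\Big(\sum_jz_j+\tfrac12\Big),\qquad\Delta'_k=\sum_{z\in\{\pm1\}^k}z^{[k]}\,\mathbb I\Big[\sum_jz_j+\tfrac12>0\Big].$$
Then $|\Delta_k|\ge\frac12$ and $|\Delta'_k|\ge1$.

*Proof.* Both sums are $k$-fold differences, for the operator $\phi\mapsto\phi(\cdot+1)-\phi(\cdot-1)$, evaluated at $\frac12$. Directly, $\Delta_0=\frac12$, $\Delta_1=\frac32$ and $\Delta_0'=1$.

At non-integers, the first difference of the step function is $\mathbb I[|u|<1]$. So $|\Delta_k'|=\binom{k-1}{\lfloor k/2\rfloor}\ge1$ for $k\ge1$.

The second difference of $\sigma$ is $\max(2-|u|,0)$. So for $k\ge2$,
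$$|\Delta_k|=\begin{cases}\frac32\binom{k-2}{k/2-1}-\frac12\binom{k-2}{k/2}&k\text{ even},\\[4pt]\binom{k-2}{(k-1)/2}&k\text{ odd},\end{cases}$$
and both values are at least $1$. ∎

**Lemma D.2.** Let $P$ and $H$ be real polynomials of degree at most $r$, where $r\ge1$. Let $Z\sim\mathcal N(0,I)$. For every $u>0$,
$$\mathbb E\Big[H(Z)^2\,\mathbb I\big[\|\nabla P(Z)\|_2>u|P(Z)|\big]\Big]\le\frac{80r^3}u\,\mathbb EH(Z)^2 .$$

*Proof.* We may assume $u\ge2r$, since the claim is trivial otherwise. Let $Y$ be an independent copy of $Z$. Given $Z$, we have $|\langle\nabla P(Z),Y\rangle|\ge\|\nabla P(Z)\|_2$ with probability more than $0.3$.

Put $Z_\theta=Z\cos\theta+Y\sin\theta$, $\phi(\theta)=P(Z_\theta)$ and $\psi(\theta)=H(Z_\theta)$. For every $\theta$, the pair $(Z_\theta,\frac{d}{d\theta}Z_\theta)$ has the law of $(Z,Y)$. So the left side of the claim is at most
$$\frac1{0.3}\,\mathbb E_{Z,Y}\,\mathbb E_\theta\Big[\psi(\theta)^2\,\mathbb I\big[|\phi'(\theta)|>u|\phi(\theta)|\big]\Big],$$
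with $\theta$ uniform on the circle. Both $\phi$ and $\psi$ are trigonometric polynomials of degree at most $r$. Cauchy–Schwarz on the coefficients gives $\max\psi^2\le3r\,\mathbb E_\theta\psi^2$.

If $\phi\equiv0$, the indicator vanishes. Otherwise $e^{ir\theta}\phi(\theta)$ is a polynomial in $e^{i\theta}$ with at most $2r$ roots $z_j$, and
$$\Big|\frac{\phi'(\theta)}{\phi(\theta)}\Big|\le r+\sum_j\frac1{|e^{i\theta}-z_j|}.$$
So the indicator is nonzero only when $e^{i\theta}$ is within $4r/u$ of a root. A disc of radius $\varrho$ contains at most a fraction $\varrho$ of the unit circle. The indicator therefore has mean at most $8r^2/u$ over $\theta$. Multiplying the three factors proves the claim. ∎
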